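# A Short Convergence Proof for the Incremental Constraint Projection Method with Multiple Sampled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Gu and Wang showed that stochastic subgradient steps, each followed by a weighted average of projections on randomly sampled constraints, converge almost surely to an optimal solution. We give a short, self-contained proof. Completing one square shows that the method satisfies the basic inequality of *unconstrained* stochastic gradient descent for a penalized objective, for every value of the penalty parameter. Once the parameter makes the penalty exact, feasibility needs no separate analysis. The proof uses linear regularity only near one optimal point. The same inequality also recovers their bound on the expected objective error, with smaller constants.

## 1 Introduction

We study the *Stochastic Optimization* problem

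$$\min_x\ \big\{F(x)=\mathbf E[f(x;v)]\big\}\qquad \text{s.t. } x\in X=\cap_{j=1}^m X_j, \tag{1}$$

where $F:\Re^n\to\Re$ is convex and each $X_j$ is closed and convex.

Without constraints, *Stochastic Gradient Descent* (SGD) solves (1) by moving against a sampled subgradient $g(x_k,v_k)$. Its analysis is easy, because each step reduces the expected squared distance to a solution by a multiple of the nonnegative objective gap, up to a second-order error. With many constraints, the *Incremental Constraint Projection Method* (ICPM, see [2, 3]) adds a projection on one sampled set $\omega_k$:

$$x_{k+1}=\Pi_{\omega_k}\big(x_k-\alpha_k g(x_k,v_k)\big). \tag{2}$$

Liu, Gu and Wang [1] extend (2) to several sampled sets (ICPM-SMC). Their main convergence theorem, [1, Theorem 1], is the subject of this paper.

The difficulty is that $x_k$ may be infeasible, so its objective gap may be negative. Earlier proofs handle this in two ways:

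- They derive one recursion for the optimality error and another for the feasibility error, and join them by a coupled supermartingale argument [1, 3, 4].
- They transfer the objective gap to $\Pi_Xx_k$, bound the subgradients at this moving point, and absorb the cross terms into a squared feasibility term. They then prove $x_k-\Pi_Xx_k\to0$ to return to the iterates. This route, due to Nedić [2], is the shortest earlier one we know.

Both assume a global error bound for the constraints, as does later work on minibatches and adaptive step sizes [5, 6].

Our proof needs neither device. We read the projections as steps on a penalty, which gives a gap that is nonnegative *at the iterate itself* and vanishes only at solutions.

Exact distance penalties are classical [7]. The closest uses are those of Bertsekas [8] and of Kundu, Bach and Bhattacharyya [9], who design algorithms that take the penalty parameter as an input. Our Lemma 2 is a local version of [9, Proposition 5]. Our Lemma 1 is a linear counterpart of the quadratic estimate of Polyak and Nedić (see [10, Lemma 2]). The final limiting argument is the usual one for SGD, using the normalization of Robbins and Siegmund [11] and a countable dense set of solutions as in [8, 12], and we write it out in full. Our contribution is the reduction of the unmodified projection method to that argument.

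Section 2 recalls the algorithm, and Section 3 gives the assumptions and the basic inequality. Section 4 proves convergence and the objective rate. Section 5 concludes. Appendix A justifies two conventions that are implicit in [1].

## 2 Algorithms

**Algorithm 1 (ICPM-SMC [1]).** Fix $x_0\in\Re^n$, step sizes $\alpha_k>0$ and positive integers $M_k$. For $k=0,1,2,\dots$:

1. Draw $g_k=g(x_k,v_k)$ and set $y_{k+1}=x_k-\alpha_kg_k$.
2. Draw sets $\omega_{k,1},\dots,\omega_{k,M_k}$ from $\{X_j\}_{j=1}^m$.
3. With nonnegative weights $w_k(i)$ of sum one, set

$$x_{k+1}=\sum_{i=1}^{M_k}w_k(i)\,\Pi_{\omega_{k,i}}y_{k+1}. \tag{3}$$

Two kinds of weights are analyzed in [1]:

- **(W1)** The weights are determined before iteration $k$. This includes ICPM ($M_k=1$) and the averaging method ICAPM ($w_k(i)=1/M_k$).
- **(W2)** All the weight goes to a sampled set farthest from $x_k$. This is the max distance method MDPM.

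Theorem 1 below covers both, as well as more general rules.

## 3 Assumptions and Preliminaries

As in [1], the optimal set $X^*$ is assumed nonempty. Fix $x^*\in X^*$ and let $F^*=F(x^*)$. Let $\mathscr F_k$ be the history before the draws of iteration $k$, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathscr F_k]$. With $d(x,S)$ the distance from $x$ to $S$, define

$$r(x):=\max_{1\le j\le m}d(x,X_j),\qquad R_k:=\sum_{i=1}^{M_k}w_k(i)\,d(x_k,\omega_{k,i}).$$

We rely on three textbook facts.

- For a nonempty closed convex set $S$, the function $d(\cdot,S)$ is convex and 1-Lipschitz, and
$$\|\Pi_Sy-z\|^2\le\|y-z\|^2-d^2(y,S)\qquad\forall y\in\Re^n,\ z\in S. \tag{4}$$
- A real-valued convex function on $\Re^n$ is Lipschitz on bounded sets, and its local minima are global.
- A nonnegative supermartingale converges almost surely to a finite limit.

The first lemma is the key step. Its parameter $K$ does not occur in the algorithm, so we are free to choose it later.

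**Lemma 1 (Projection as a Penalty Step)** *For every $z\in X$ and every $K\ge0$, Algorithm 1 satisfies*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big[g_k'(x_k-z)+KR_k\big]+\alpha_k^2\big(\|g_k\|+K\big)^2. \tag{5}$$

**Proof** Let $S=\omega_{k,i}$ and $y=y_{k+1}$. By (4) and $(d(y,S)-\alpha_kK)^2\ge0$,

$$\|\Pi_Sy-z\|^2\le\|y-z\|^2-2\alpha_kK\,d(y,S)+\alpha_k^2K^2 .$$

Insert $d(y,S)\ge d(x_k,S)-\alpha_k\|g_k\|$ and expand $\|y-z\|^2$:

$$\|\Pi_Sy-z\|^2\le\|x_k-z\|^2-2\alpha_k\big[g_k'(x_k-z)+Kd(x_k,S)\big]+\alpha_k^2\big(\|g_k\|+K\big)^2 .$$

Average with the weights $w_k(i)$ and use the convexity of $\|\cdot-z\|^2$. ∎

To take expectations we use the hypotheses of [1].

**Assumption 1 (Basic Assumptions)** *There are positive constants $\eta,L,B,\rho$ such that, for all $x,y,k,i,j$:*

*(a) $F$ is convex.*

*(b) (Linear regularity) $d^2(x,X)\le\eta\,r^2(x)$.*

*(c) $\mathbf E_k[g(x,v_k)]=G(x)\in\partial F(x)$.*

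*(d) $\mathbf E_k\|g(x,v_k)-g(y,v_k)\|^2\le L^2(\|x-y\|^2+1)$ and $\mathbf E_k\|g(x^*,v_k)\|^2\le B^2$.*

*(e) $P(\omega_{k,i}=X_j\mid\mathscr F_k)\ge\rho/m$.*

As in [1], (c) and (d) apply also at $x=x_k$. The bound involving $B$ is printed in [1] as a first moment but used there as a second moment. Appendix A shows that a first moment is not enough. We assume no independence among the draws of one iteration, so sampling may be with or without replacement.

Part (d) gives

$$\mathbf E_k\|g(x,v_k)\|^2\le H(x):=2L^2\big(\|x-x^*\|^2+1\big)+2B^2. \tag{6}$$

By (5) with $K=0$ and induction, every $x_k$ and $g_k$ is square integrable.

**Corollary 1 (Expected Penalty Step)** *Let Assumption 1 hold. For $z\in X^*$ and any square integrable, $\mathscr F_k$-measurable $K\ge0$,*

$$\mathbf E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big[F(x_k)-F^*+K\,\mathbf E_kR_k\big]+2\alpha_k^2\big(H(x_k)+K^2\big). \tag{7}$$

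*Under (W1) or (W2) we also have, with $p=\rho/m$,*

$$\mathbf E_kR_k\ge p\,r(x_k)\qquad\forall k\ge 0. \tag{8}$$

**Proof** Apply $\mathbf E_k$ to (5), and use (6) and $G(x_k)'(x_k-z)\ge F(x_k)-F^*$. This gives (7). By (e), $\mathbf E_k\,d(x_k,\omega_{k,i})\ge p\,r(x_k)$ for each $i$. Under (W1), average these inequalities. Under (W2), use $R_k\ge d(x_k,\omega_{k,1})$. ∎

## 4 Convergence and Convergence Rate

By (8), the bracket in (7) is at least a penalized objective gap. We now choose the penalty.

**Lemma 2 (Exact Penalty)** *Under Assumption 1(a) and (b), there is $\gamma>0$ such that the continuous function*

$$\Phi(x):=F(x)-F^*+\gamma\,r(x)$$

*is nonnegative on $\Re^n$ and vanishes only on $X^*$.*

**Proof** Let $\ell$ be a Lipschitz constant of $F$ on a ball $U$ centered at $x^*$. By (4), $\Pi_X$ maps $U$ into $U$. Hence, for $x\in U$,

$$F(x)\ge F(\Pi_Xx)-\ell\,d(x,X)\ge F^*-\ell\sqrt\eta\;r(x).$$

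The convex function $F-F^*+\ell\sqrt\eta\,r$ thus has a local minimum of value $0$ at $x^*$, so it is nonnegative everywhere. Take $\gamma=\ell\sqrt\eta+1$. Then $\Phi\ge r\ge0$, and $\Phi(x)=0$ forces first $x\in X$ and then $F(x)=F^*$. ∎

### 4.1 Convergence Proof

**Theorem 1 (Almost Sure Convergence)** *Let Assumption 1 hold. Run Algorithm 1 with (W1), with (W2), or with any rule satisfying (8) for some $p>0$. If*

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty,$$

*then $x_k$ converges almost surely to a random point of $X^*$.*

**Proof** Fix $z\in X^*$ and take $K=\gamma/p$. Since $H$ is quadratic, there is a constant $D$, depending on $z$, with $2(H(x)+K^2)\le D(1+\|x-z\|^2)$ for all $x$. By (7) and (8),

$$\mathbf E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\Phi(x_k)+D\alpha_k^2\big(1+\|x_k-z\|^2\big). \tag{9}$$

Because $\Phi\ge0$, the variables

$$W_k:=1+\|x_k-z\|^2+2\sum_{t<k}\alpha_t\Phi(x_t)$$

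satisfy $\mathbf E_kW_{k+1}\le(1+D\alpha_k^2)W_k$. So $W_k/\prod_{t<k}(1+D\alpha_t^2)$ is a nonnegative supermartingale. The product has a finite limit, hence almost surely so does $W_k$. The sum inside $W_k$ is nondecreasing and at most $W_k$. Therefore, almost surely,

$$\sum_k\alpha_k\Phi(x_k)<\infty\qquad\text{and}\qquad\|x_k-z\|\ \text{has a finite limit}. \tag{10}$$

Let $Z$ be a countable dense subset of $X^*$. Almost every sample path satisfies (10) for all $z\in Z$, and we fix such a path. It is bounded, and $\liminf_k\Phi(x_k)=0$ because $\sum_k\alpha_k=\infty$. So it has a cluster point $\bar x$ with $\Phi(\bar x)=0$, and $\bar x\in X^*$ by Lemma 2. For each $z\in Z$, the limit in (10) must be $\|\bar x-z\|$. Thus

$$\limsup_k\|x_k-\bar x\|\le2\inf_{z\in Z}\|\bar x-z\|=0. \qquad ∎$$

This completes the proof of [1, Theorem 1]. The rest of the paper records by-products.

**About the Weights** The proof in [1] rests on its inequality (29),

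$$\mathbf E_k\sum_iw_k(i)\,d^2(x_k,\omega_{k,i})\ge C\,d^2(x_k,X). \tag{11}$$

Since $d(x_k,\omega_{k,i})\le d(x_k,X)$, (11) implies $\mathbf E_kR_k\ge C\,d(x_k,X)\ge C\,r(x_k)$. So Theorem 1 covers every rule to which that proof applies.

It also covers arbitrary sample-dependent weights when the sets are drawn independently given $\mathscr F_k$ and $M_k\le M$ for some fixed $M$. In that case all the samples are farthest constraints with probability at least $(\rho/m)^M$, which gives (8).

**About Linear Regularity** Assumption 1(b) was used only in Lemma 2, on an arbitrarily small ball around $x^*$. It can even be replaced by the existence of multipliers, that is, vectors $\nu_j$ normal to $X_j$ at $x^*$ with $-\sum_j\nu_j\in\partial F(x^*)$. Then

$$F(x)-F^*\ge-\sum_j\nu_j'(x-x^*)\ge-\sum_j\nu_j'(x-\Pi_{X_j}x)\ge-r(x)\sum_j\|\nu_j\|,$$

so Lemma 2 holds with $\gamma=1+\sum_j\|\nu_j\|$.

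For example, Theorem 1 then applies to minimizing the second coordinate over the intersection of the unit discs centered at $(0,\pm1)$. Linear regularity fails there, since $x=(t,0)$ has $d(x,X)=|t|$ and $r(x)\le t^2/2$.

### 4.2 Expected Projected Objective Error

Another choice of $K$ gives the rate in [1, Theorem 2]. Put

$$u_k=\Pi_Xx_k,\qquad\lambda_k=\sum_{t=0}^k\alpha_t,\qquad\Lambda_k=\sum_{t=0}^k\alpha_t^2,\qquad\widetilde x_k=\frac1{\lambda_k}\sum_{t=0}^k\alpha_tu_t .$$

**Theorem 2 (Objective Error Bound)** *Let Assumption 1 hold, and let $c>0$ satisfy $\mathbf E_kR_k\ge c\,d(x_k,X)$ for all $k$. With $A=4+4/c^2$, both $\mathbf E[F(\widetilde x_k)-F^*]$ and $\min_{t\le k}\mathbf E[F(u_t)-F^*]$ are at most*

$$\frac{\exp(AL^2\Lambda_k)}{2\lambda_k}\Big(\|x_0-x^*\|^2+A(L^2+B^2)\Lambda_k\Big). \tag{12}$$

**Proof** By Jensen's inequality, (6) and (4), we have $\|G(u_k)\|^2\le H(u_k)\le H(x_k)$. Take $z=x^*$ and $K=\sqrt{H(x_k)}/c$ in (7). Then

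$$K\,\mathbf E_kR_k\ge\|G(u_k)\|\,\|x_k-u_k\|\ge F(u_k)-F(x_k),$$

so the bracket in (7) is at least $F(u_k)-F^*\ge0$. The numbers

$$b_k:=\mathbf E\Big[\|x_k-x^*\|^2+2\sum_{t<k}\alpha_t\big(F(u_t)-F^*\big)\Big]$$

therefore satisfy $b_{k+1}\le(1+AL^2\alpha_k^2)\,b_k+A(L^2+B^2)\alpha_k^2$. By induction, $b_{k+1}/(2\lambda_k)$ is at most (12). Hence so is the weighted mean $\lambda_k^{-1}\sum_{t\le k}\alpha_t\mathbf E[F(u_t)-F^*]$. This mean bounds the minimum and, by convexity, the expected error at $\widetilde x_k$. ∎

**About Parameters** Under (W1) or (W2), one may take $c=\rho/(m\sqrt\eta)$. Any $C$ satisfying (11) is also admissible, including the larger constants that [1] obtains for MDPM. So (12) implies the bound of [1], which has $A=10+16/C^2$ and $\lambda_k$ in place of $2\lambda_k$.

### 4.3 A Brief Summary

Table 1 lists what the penalty removes from the proof of almost sure convergence.

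| Step | Earlier proofs [1–4] | This proof |
|---|---|---|
| Possibly negative objective gap | Coupled theorem, or transfer to $\Pi_Xx_k$ with cross-term estimates | One fixed function $\Phi\ge0$ |
| Feasibility error $d(x_k,X)$ | Carried through the recursions and shown to vanish | Never estimated |
| Linear regularity | Applied at every iterate | Applied once, near $x^*$ |
| Probabilistic result cited | Coupled or Robbins–Siegmund theorem | Convergence of nonnegative supermartingales |

Table 1: Comparison of the convergence proofs

## 5 Conclusion

ICPM-SMC satisfies the SGD inequality for $F+\gamma r$ for all $\gamma\ge0$ at once. Choosing $\gamma$ so that the penalty is exact reduces its almost sure convergence to the unconstrained argument, with no boundedness assumption on the sets or the subgradients. Letting the parameter depend on the iterate gives the objective rate. We have not revisited the other rate estimates or the stability criteria of [1].

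## A Two Conventions in the Statement

Both conventions below are used in the proofs of [1]. The examples show that neither can simply be dropped.

**The bound at $x^*$ is a second moment.** Take $X=\Re$, $f(x;v)=x^2/2+vx$ and $\alpha_k=(k+1)^{-2/3}$. Let the $v_k$ be independent and symmetric, with $P(|v_k|>t)=t^{-3/2}$ for $t\ge1$. Then $\mathbf E|g(x^*,v_k)|=3$, and all the other hypotheses hold. Since $P(\alpha_k|v_k|>1)=1/(k+1)$, the second Borel–Cantelli lemma shows that almost surely $\alpha_k|v_k|>1$ infinitely often. But convergence of $x_k$ would force $\alpha_kv_k=(1-\alpha_k)x_k-x_{k+1}\to0$.

**Sample-dependent weights need some restriction when $M_k$ is unbounded.** Take $F(x)=x$, $g\equiv1$, $X_1=\Re$ and $X_2=[0,\infty)$. Draw $M_k=k+1$ independent uniform samples, and put all the weight on $X_1$ whenever it is drawn. It is missed with probability $2^{-(k+1)}$, hence almost surely only finitely often. Eventually $x_{k+1}=x_k-\alpha_k$, so $x_k\to-\infty$.
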